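# Collateral regret: what a corrupted episode costs the clean ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the corruption model of Lykouris, Simchowitz, Slivkins and Sun, an adversary tampers with $C$ out of $K$ episodes of length $H$, and regret of order $CH$ cannot be avoided. We ask how much of this loss must fall on the episodes that were not corrupted. We consider time-homogeneous tabular MDPs whose optimal value functions have span at most $D\in[1,H]$. The minimax regret on the clean episodes is $\sqrt{DKH}+C\sqrt{DH}$, up to logarithms and polynomial factors in the numbers of states and actions. For bounded span, a corrupted episode therefore costs the other episodes $\sqrt H$ rather than $H$. Our algorithm is efficient and knows $D$ but not $C$. It adapts within episodes, which is necessary: any learner that commits to a randomized Markovian policy before each episode, as the original protocol requires, can be made to lose $\Omega(CH)$ on the clean episodes, even with a single state.

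## 1 Introduction

A reinforcement learning (RL) system that serves one session at a time learns from all of its sessions, including those of bots and fraudulent accounts. Lykouris, Simchowitz, Slivkins and Sun [LSSS21] model this by $K$ episodes of length $H$, with $T=KH$ steps in total. The episodes follow a *nominal* Markov decision process (MDP), except for an unknown number $C$ that an adversary controls. They observe that regret of order $CH$ is unavoidable, and later work obtained bounds that are additive and linear in $C$ [WDZ22, JLR+23].

Their lower bound counts reward lost *during* the corrupted episodes. When those episodes are bot sessions, this reward is of little interest. The real harm is that a misled learner serves its other users badly. We call the regret on the clean episodes the *collateral regret*, and ask how much of it one corrupted episode can cause.

Two features of the model suggest that the answer may be smaller than $H$: the nominal MDP is the same at every step, and corruption is charged per episode. A clean episode thus supplies $H$ trustworthy samples against which the learner can check what it has learned. The protocol of [LSSS21] excludes such checks, because the learner commits to a randomized Markovian policy in advance. A footnote there acknowledges this as a possible restriction. We determine what it costs.

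Standard approaches fall short already for two-armed bandits.

- Treating the attack as $CH$ corrupted rounds gives $\sqrt T+CH$ [GKT19, ZS21].
- Treating it as $2C$ change points gives $\sqrt{CT}$, provided the corrupted episodes are themselves stationary [AGO19, WL21].
- Learning every episode from scratch gives $K\sqrt H$.

For $K=H^2$ and $C=H$, all three bounds are at least $H^2$. We show that the right answer is $H^{3/2}$.

### 1.1 Our contribution

Let the nominal MDP have $S$ states and $A$ actions, and let $D$ bound the span of its optimal value functions. One may take $D=1$ for bandits with i.i.d. contexts, any bound on the diameter for a communicating MDP, and $D=H$ in general. For fixed $S,A\ge2$, we prove that the minimax collateral regret is
$$\widetilde\Theta\big(\sqrt{DT}+C\sqrt{DH}\big)\qquad\text{for all }1\le D\le H .$$
For long episodes, $H\ge DS^3A$, our upper bound reads
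$$\widetilde O\big(\sqrt{DSAT}+(1+C)\,S^{3/2}A\sqrt{DH}\big).\tag{1}$$

The regret of [LSSS21] exceeds the collateral regret by at most $CH$. Hence, once $H$ exceeds $DS^3A^2$ by a polylogarithmic factor, our algorithm pays at most $2H$ per corrupted episode in that measure too. The bound of [WDZ22], which uses neither a span bound nor adaptation within episodes, pays $SA\cdot\mathrm{poly}(H)$.

**Our techniques.** If $C$ is known, we treat each episode as an untrusted batch and filter the batches, so that a corrupted batch has no more influence than the noise in a clean one. Where the past provides too few batches, the learner uses the current episode instead.

The main difficulty is that $C$ is unknown. The usual remedy is to run more tolerant learners occasionally and compare returns. This is too slow here, since each clean episode played before a deception is exposed may lose order $H$. We therefore start episodes with a *probe*, a short period of learning from scratch. Probe lengths decay quadratically in the episode index. Their total cost is then small, and any deception they miss has already required enough corruption to pay for the damage.

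**Other results.** Learners that commit to Markovian policies have worst-case collateral regret at least $CH/4$. Learners with logarithmic regret in the absence of corruption must also pay nearly $H$ per corrupted episode.

### 1.2 Related work

**Adversarial corruptions.** Subsampled layers of learners originate in [LMP18] and were brought to RL in [LSSS21]. We compare layers by importance-weighted returns, following Wei, Dann and Zimmert [WDZ22]. The algorithms of [LSSS21, CDJ21, WDZ22, JLR+23] all commit to randomized Markovian policies, so our $CH/4$ lower bound applies to them.

**Untrusted batches.** The square-root gain from batching is known in robust estimation [QV18], and Kwon et al. [KECM22] use it for policy identification in contextual bandits. Closest to our work are the regret bounds for parallel agents, some of them Byzantine, of Mitra et al. [MAPH22] and Chen et al. [CZZ+23]. With $m$ agents, $n$ episodes per agent and a known bad fraction $\alpha<1/3$, the latter bound the honest agents' regret by $\widetilde O(\sqrt{mn}+\alpha m\sqrt n)$, suppressing MDP parameters. Our bound has the same shape, and our filter resembles theirs. In their setting, however, an honest majority is present at all times. Here batches arrive one after another, any prefix may be entirely corrupted, $C$ is unknown, and each batch is a single trajectory.

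**Bounded span.** The rate $\sqrt{DSAT}$ is minimax in uncorrupted average-reward RL [JOA10, ZJ19]; see [ZZC26] for recent refinements. Our planner combines span truncation [FPLO18] with empirical-variance bonuses [AOM17, ZJD21].

**Non-stationary learning.** Short restarts are used to detect changes in [AGO19, WL21]. The trade-off behind our probe lengths is that of Lattimore's Pareto regret frontier [Lat15].

## 2 Preliminaries and main results

**MDPs.** The nominal MDP has an initial distribution and, for each state-action pair $z=(x,a)$, a transition distribution $p(z)$ and a reward distribution on $[0,1]$ with mean $r(z)$. These do not depend on the step $h\in[H]$. Let $V^\star_h,Q^\star_h$ be the optimal value functions, with $V^\star_{H+1}=0$. Put
$$V^\star=\mathbb E\,V_1^\star(x_1),\qquad g=V^\star/H,\qquad \mathrm{gap}_h(x,a)=V_h^\star(x)-Q^\star_h(x,a).$$
The learner knows a number $D\in[1,H]$ such that $\max_xV^\star_h(x)-\min_xV^\star_h(x)\le D$ for all $h$.

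**Model with adversarial corruptions.** Before episode $k$, the learner announces a randomized policy $\pi_k$. It may depend on the states, actions and rewards observed during the episode. The adversary sees $\pi_k$ and the past, but not the episode's coin tosses, and decides whether to corrupt. A *clean* episode follows the nominal MDP. In a corrupted episode, the states and the rewards in $[0,1]$ are arbitrary. The number $C$ of corrupted episodes may be random.

**Collateral regret.** Writing $V^\pi$ for the nominal value of $\pi$, define
$$\mathrm{Coll}=\sum_{k\text{ clean}}\big(V^\star-V^{\pi_k}\big).$$

**Conventions and notation.** A *window* is a set of consecutive steps of one episode. For a collection of steps, $G$ denotes the total reward and $\Gamma$ the sum of $\mathrm{gap}_h(x_h,a_h)$. Let $\Gamma_{\rm all}$ be this sum over all clean episodes. Telescoping the Bellman equations gives $\mathbb E[\mathrm{Coll}]=\mathbb E[\Gamma_{\rm all}]$.

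We write $pf$ and $\mathrm{Var}_pf$ for the mean and variance of $f$ under $p$. The symbol $\lesssim$ hides absolute constants. Let $c_0,c_1,c_2$ be sufficiently large absolute constants, chosen in this order, and set
$$L=\lceil c_0\ln(2SAT)\rceil,\qquad F(t)=c_2L^2\big(\sqrt{DSAt}+DS^2A\big),\qquad W=F(H),\qquad\lambda=LS\sqrt A .$$
The quantity $F(t)$ will bound the cost of learning from scratch for $t$ steps.

**Main results.**

**Theorem 2.1 (Main guarantee).** *The algorithm Quarantine runs in polynomial time, does not know $C$, and against every adversary satisfies*
$$\mathbb E[\mathrm{Coll}]=\widetilde O\Big(\big(\sqrt{DSAH}+DS^2A\big)\big(\sqrt K+S\sqrt A\,(1+\mathbb E[C])\big)\Big).$$

This gives (1) when $H\ge DS^3A$. Since $D\le\sqrt{DH}$, it matches the next bound up to logarithms for fixed $S$ and $A$.

**Theorem 2.2 (Lower bound).** *Let $H\ge2$, $1\le D\le H$ and $0\le C\le K$. For every learner there are a nominal MDP with two states, two actions and span at most $D$, and an adversary corrupting at most $C$ episodes, such that $\mathbb E[\mathrm{Coll}]\gtrsim\sqrt{DT}+C\sqrt{DH}$.*

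**Theorem 2.3 (Markovian commitments).** *Suppose every $\pi_k$ is a mixture of Markovian policies. For each $C\le K$ there are a nominal MDP with one state and two actions, and an adversary corrupting at most $C$ episodes, such that $\mathbb E[\mathrm{Coll}]\ge CH/4$.*

**Theorem 2.4 (Small uncorrupted regret).** *There are two one-state, two-action MDPs with gap $1/2$ for which the following holds. If a learner has expected regret at most $\beta\in[1,K/5]$ on the first without corruption, then some adversary forces $\mathbb E[\mathrm{Coll}]\ge T/(40\beta)$ on the second.*

Since $C\le K$, such a learner can have a guarantee $R_0+\kappa C$ with $R_0\le T/(80\beta)$ only if $\kappa\ge H/(80\beta)$.

## 3 Our algorithm: Quarantine

The algorithm hands control to *base learners*. A *run* of a base learner is a window in which it selects the actions. A base learner sees only its own runs. Its *tolerance* $\theta\ge1$ is the number of corrupted runs it is designed to withstand. A *fresh learner* is a new base learner that is discarded after one run, so the past cannot mislead it.

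**Phases and the reference.** The algorithm works in phases, each with a budget $B$. A phase first computes a *reference* $\hat g$, which estimates $g$. The reference lets us interrupt a learner that earns too little, and clip returns to a range of order $W$. Random audits check the reference itself.

**Probes.** Number the episodes of a phase $i=1,2,\dots$. For $i>B$, the probe length is
$$t_i=\lfloor HB^2/i^2\rfloor\quad\text{if }WB/i\ge F(0),\qquad\qquad t_i=0\quad\text{otherwise}.$$
A probe costs about $WB/i$, which sums to $\widetilde O(WB)$. If the reference is wrong, the audits end the phase after $O(B)$ clean episodes. A clean episode with index $i\gg B$ is then preceded by about $i$ corrupted ones, so we can afford to lose about $Wi/B$ in it. A probe of length $t_i$ detects any larger shortfall of $H\hat g$.

> **Algorithm 1: Quarantine.** Start with $B=B_0=\lceil\sqrt{KL}+4\lambda L\rceil$. Repeat the following phase until the episodes run out.
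>
> 1. **Initialize.** Set $\theta=B/\lambda$ and $q=L/B$. Create base learners $\ell=0,\dots,\lceil\log_2K\rceil$, each with tolerance $\theta$ and score $Z_\ell=0$. Set $\alpha_\ell=2^{-\ell-1}$ for $\ell\ge1$, and $\alpha_0=1-q-\sum_{\ell\ge1}\alpha_\ell$.
> 2. **Calibrate.** Play each of the first $B$ episodes with a fresh learner. Let $H\hat g$ be a median of their returns.
> 3. **Play.** Each episode $i>B$ is an *audit* with probability $q$ and is *assigned* to learner $\ell$ with probability $\alpha_\ell$. An audit is played by a fresh learner and *fails* if $|G-H\hat g|>4W$. An episode assigned to $\ell$ proceeds as follows.
>    - A fresh learner, the probe, plays the first $t_i$ steps. If its reward exceeds $t_i\hat g+7F(t_i)$, it keeps control until the episode ends.
>    - Otherwise learner $\ell$ takes over. If its reward after some number $t$ of its steps is below $t\hat g-8W$, it is *interrupted*, and a fresh learner finishes the episode.
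>    - Let $Y$ be the episode's return minus $H\hat g$, clipped to $[-25W,25W]$. Add $Y/\alpha_\ell$ to $Z_\ell$.
> 4. **Test.** After each episode, end the phase and double $B$ if more than $3L$ audits have failed, or if $Z_{\ell'}-Z_\ell>80LWB/\alpha_{\ell'}$ for some $\ell<\ell'$.

Note that $4L\le\theta<B/2$, that $q\le1/4$, and that $\alpha_0\ge\alpha_1\ge\cdots$.

**Filtering past runs.** A *level* is a pair $(z,m)$, where $m\le H$ is a power of two. A run's *batch* at this level consists of its first $m$ samples (reward and next state) at $z$, or all of them if there are fewer. The batch is *complete* if it has $m$ samples.

Let $j=j(z,m)$ count the complete batches from the learner's earlier runs. Put $\Theta=4\theta\sqrt S$, and call the level *mature* if $j\ge\Theta$. With the convention $\Theta/0=\infty$, its confidence parameters are
$$\omega=\min\{1,\Theta/j\},\qquad u=\frac Lm\Big(\frac1{j+1}+\omega^2\Big),\qquad w=\frac{SL\omega}m .$$
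They satisfy $u\le2w$. The estimates below also pool incomplete batches. Whether a batch is completed depends on its contents, so omitting them would create a bias.

> **Algorithm 2: one run of a base learner.**
>
> 1. For each mature level, let $\tilde r$ and $\tilde p(y)$ be the medians, over its complete batches, of the mean reward and of the frequency of next state $y$. Keep each earlier batch, complete or not, whose size $n$, reward sum $\rho$ and next-state counts $N(y)$ satisfy
> $$|\rho-n\tilde r|\le2\sqrt{mL},\qquad\big|\sqrt{N(y)}-\sqrt{n\tilde p(y)}\big|\le2\sqrt L\quad\text{for all }y.$$
> The level's estimate $(\hat r,\hat p)$ is the empirical model of the kept samples (an arbitrary model if there are none).
> 2. For an immature level, an estimate becomes available once the current run has $m$ samples at $z$. It is their empirical model.
> 3. At the start of the run, and whenever a new estimate becomes available, compute a *plan*. Set $\bar V_{H+1}=0$. For $h=H,\dots,1$, let $\bar Q_h(z)$ be the minimum of $1+\max_y\bar V_{h+1}(y)$ and, over the available estimates at $z$, of
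> $$\hat r+\hat p\,\bar V_{h+1}+c_1\sqrt{u\,(1+\mathrm{Var}_{\hat p}\bar V_{h+1})}+2c_1^2Dw.\tag{2}$$
> Set $U_h(x)=\max_a\bar Q_h(x,a)$ and $\bar V_h(x)=\min\{U_h(x),\,\min_yU_h(y)+D\}$.
> 4. At step $h$, play an action maximizing $\bar Q_h(x_h,\cdot)$ in the current plan.

Both algorithms run in polynomial time. Each episode concatenates $O(SA\log(2H))$ Markovian policies. The episode schedule of [LSSS21] also concatenates policies, but its switches do not depend on the current trajectory.

## 4 Our analytical framework

We first bound the regret of Algorithm 1 under four conditions. Section 5 shows that they hold with high probability.

### 4.1 Key principles

Fix a phase, and let $C'$ be its total number of corrupted episodes. At a given time, let $n$ count its episodes since calibration. Let $n_\ell$ count those assigned to $\ell$, of which $C_\ell$ are corrupted.

**Definition 4.1.** An execution is *regular* if the following hold at all times in all phases.

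- **(R1) Fluctuations.** Every clean window of length $t$ has $|G+\Gamma-tg|\le F(t)$. For each $\ell$, the sum of $G+\Gamma-Hg$ over the clean episodes assigned to $\ell$ has absolute value at most $W\sqrt K$.
- **(R2) One run.** If a base learner is fresh or has had at most $\theta$ corrupted runs, then the first $t$ steps of a clean run have $\Gamma\le F(t)$.
- **(R3) Many runs.** If a base learner has had at most $\theta$ corrupted runs, and all its clean runs lasted until step $H$, then its clean runs have total $\Gamma\le W(\sqrt K+\lambda\theta)$.
- **(R4) Sampling.** We have $|n_\ell-\alpha_\ell n|\le B$ and $C_\ell\le2\alpha_\ell C'+L$. There are at most $3B$ audits, and at most $2qC'+L$ of them are corrupted. If $n'$ episodes since calibration were clean, at least $qn'/2-L$ of them were audits.

**Theorem 4.2.** *Every regular execution has $\Gamma_{\rm all}\lesssim L^3W\big(\sqrt K+\lambda(1+C)\big)$.*

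For the rest of this section the execution is regular. Call the reference *accurate* if $H|\hat g-g|\le6W$.

### 4.2 Per-episode regret

**Lemma 4.3.** *A clean episode with index $i$ that is assigned to a learner has*
$$\Gamma\le12W+\min\big\{H(g-\hat g)_+,\ 36\,SWi/B\big\}.$$
*If the reference is accurate, then in this episode the probe does not keep control, a learner with at most $\theta$ corrupted runs is not interrupted, and clipping has no effect.*

*Proof.* If the probe keeps control, then $\Gamma\le W$ by (R2). Suppose it does not. The at most two fresh runs contribute at most $2W$. Let the assigned learner's run have length $t$. It was not interrupted after $t-1$ steps, so its reward is at least $t\hat g-8W-1$. By (R1), it contributes at most $H(g-\hat g)_++10W$.

Next we bound $H(g-\hat g)$. If $t_i\ge1$, the definition of $t_i$ gives
$$F(t_i)\le2WB/i,\qquad t_i\ge HB^2/(2i^2).\tag{3}$$
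The probe's reward is at least $t_ig-2F(t_i)$ by (R1) and (R2), and at most $t_i\hat g+7F(t_i)$. Hence
$$H(g-\hat g)\le9HF(t_i)/t_i\le36Wi/B.$$
If $t_i=0$, then $i/B>\sqrt H$ or $i/B>W/F(0)$. Since $W\ge\sqrt H$ and $W^2/F(0)\ge H/S$, both cases give $H(g-\hat g)\le H\le SWi/B$.

Now let the reference be accurate. Concavity gives $F(t)\ge tW/H$. So the probe earns at most $t_ig+F(t_i)\le t_i\hat g+7F(t_i)$. A learner with at most $\theta$ corrupted runs earns at least $tg-2W\ge t\hat g-8W$ in $t$ steps. Finally, $0\le\Gamma\le18W$, so
$$G-H\hat g=(G+\Gamma-Hg)+H(g-\hat g)-\Gamma\in[-25W,7W].\qquad\square$$

### 4.3 Per-phase regret

By (R1) and (R2), a clean episode played by one fresh learner has
$$\Gamma\le W,\qquad|G-Hg|\le2W.\tag{4}$$
In particular, $H|\hat g-g|\le2W$ whenever $C'<B/2$.

**Lemma 4.4 (Inaccurate reference).** *The clean episodes of a phase with an inaccurate reference have total $\Gamma\lesssim SWC'$.*

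*Proof.* We have $C'\ge B/2$. By (4) every clean audit fails, so there are at most $3L+1$ clean audits. By (R4), at most $2(4L+1)/q\le10B$ episodes after calibration are clean. The phase therefore has at most $11B$ clean episodes, and its length is at most $C'+11B\le23C'$. By Lemma 4.3 and (4), each clean episode has $\Gamma\lesssim SWC'/B$. $\square$

For an accurate reference, put $\mu=H(g-\hat g)$. Let $\Gamma_\ell$ be the total gap of the clean episodes assigned to $\ell$ so far.

**Lemma 4.5 (Scores).** *If the reference is accurate, then at all times*
$$\big|\alpha_\ell(Z_\ell-n\mu)+\Gamma_\ell\big|\le7WB+31WC_\ell.\tag{5}$$
*If also $C_\ell\le\theta$, then*
$$\Gamma_\ell\le4LWB,\qquad-42LWB\le\alpha_\ell(Z_\ell-n\mu)\le38LWB.\tag{6}$$

*Proof.* Clean episodes are not clipped. Summing over the episodes assigned to $\ell$ gives
$$\alpha_\ell(Z_\ell-n\mu)+\Gamma_\ell=(n_\ell-\alpha_\ell n)\mu+\sum_{\rm clean}(G+\Gamma-Hg)+\sum_{\rm corrupted}(Y-\mu).$$
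The three terms are at most $6WB$, $W\sqrt K\le WB$ and $31WC_\ell$ in absolute value. This proves (5).

If $C_\ell\le\theta$, each of these clean episodes consists of a probe and an uninterrupted run of $\ell$, by Lemma 4.3. The runs contribute at most $2WB$ by (R3). The probes contribute at most $\sum_{i\le K}2WB/i\le2LWB$ by (R2) and (3). The rest of (6) follows from (5) and $\theta\le B$. $\square$

**Lemma 4.6 (Soundness).** *A phase that is ended by a test has $C'>\theta$.*

*Proof.* Suppose $C'\le\theta$. Then $H|\hat g-g|\le2W$, so no clean audit fails. At most $2q\theta+L\le3L$ audits are corrupted. Moreover, (6) holds for every learner. For $\ell<\ell'$ it gives
$$Z_{\ell'}-Z_\ell\le38LWB/\alpha_{\ell'}+42LWB/\alpha_\ell\le80LWB/\alpha_{\ell'}.$$
So neither test ends the phase. $\square$

**Lemma 4.7 (Accurate reference).** *The clean episodes of a phase with an accurate reference have total $\Gamma\lesssim L^2WB+L\lambda WC'$.*

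*Proof.* Calibration and audits contribute at most $4WB$, and the last episode contributes at most $18W$. Evaluate all scores and all $\Gamma_\ell$ just before the last episode, when no test has ended the phase. There are at most $L$ learners, so (6) finishes the proof if $C'\le\theta$.

Otherwise let $\ell^\star$ be the least index with $\alpha_{\ell^\star}\le\theta/(4C')$. It exists because the smallest $\alpha_\ell$ is at most $1/(2K)$. Also $\ell^\star\ge2$, so $\alpha_{\ell^\star}>\theta/(8C')$.

For $\ell\ge\ell^\star$, (R4) gives $C_\ell\le\theta/2+L\le\theta$, and (6) applies. For $\ell<\ell^\star$, the score test and (6) give
$$n\mu-Z_\ell=(n\mu-Z_{\ell^\star})+(Z_{\ell^\star}-Z_\ell)\le122LWB/\alpha_{\ell^\star}\lesssim L\lambda WC'.$$
By (5), $\Gamma_\ell\lesssim\alpha_\ell L\lambda WC'+WB+WC_\ell$. Summing over $\ell$ completes the proof. $\square$

### 4.4 Proof of Theorem 4.2

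By Lemma 4.6, every phase except the last has $B<\lambda C'$. The last budget is either $B_0$ or twice the previous one. The budgets therefore sum to at most $B_0+3\lambda C$. A phase cut short during calibration contributes at most $WB$. Lemmas 4.4 and 4.7 cover all other phases, so
$$\Gamma_{\rm all}\lesssim L^2W(B_0+\lambda C)\lesssim L^3W\big(\sqrt K+\lambda(1+C)\big).\qquad\square$$

## 5 Instantiation to tabular MDPs

We apply the concentration bounds of Appendix A a number of times that is polynomial in $SAT$. For large $c_0$, they hold simultaneously with probability at least $1-T^{-2}$. We work on this event and verify (R1)–(R4). Hidden constants in this section do not depend on $c_2$.

Condition (R4) follows from (A.3). Here we use that each corruption decision precedes the episode's assignment, and that $B\ge\max\{\sqrt{KL},L\}$.

For the other conditions, let $\sigma_h^2(z)=1+\mathrm{Var}_{p(z)}V^\star_{h+1}$. Along a trajectory we abbreviate $\sigma_h=\sigma_h(x_h,a_h)$ and $p=p(x_h,a_h)$.

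**Fluctuations of the reward.**

**Lemma 5.1.** *Every clean window of length $t$ has $\sum_h\sigma_h^2\lesssim Dt+D^2L$. Moreover, (R1) holds.*

*Proof.* Let $v_t=\max_xV^\star_{H+1-t}(x)$ and $f_h=v_{H+1-h}-V^\star_h\in[0,D]$. Since $v_{t+1}\le v_t+1$ and $V^\star_h(x_h)\ge pV^\star_{h+1}$, we have $f_h(x_h)\le pf_{h+1}+1$. Hence
$$\mathrm{Var}_pV^\star_{h+1}=pf_{h+1}^2-(pf_{h+1})^2\le pf^2_{h+1}-f_h(x_h)^2+2D.$$
Over the window, the right side sums to at most $2Dt+D^2$ plus a martingale with increments $pf_{h+1}^2-f_{h+1}(x_{h+1})^2$. These are bounded by $D^2$ and have variance at most $4D^2\,\mathrm{Var}_pV^\star_{h+1}$. Applying (A.1) with $\eta=1/(8D^2)$ and rearranging proves the first claim.

The Bellman operator is the same at every step, is monotone, and commutes with adding constants. Therefore $|v_{t+t'}-v_t-v_{t'}|\le D$ whenever $t+t'\le H$. The same inequality holds for $d_t=v_t-tv_H/H$, and $d_H=0$.

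Let $M=\max_t|d_t|$ be attained at $t$. If $t\le H/2$, then $M\ge|d_{2t}|\ge2M-D$. Otherwise $|d_{H-t}|\ge M-D$, and $M\ge|d_{2(H-t)}|\ge2M-3D$. Thus $M\le3D$. Together with the span bound, this gives
$$|V_h^\star(x)-(H+1-h)g|\le5D\qquad\text{for all }x,h.\tag{7}$$

With $R_h$ the observed reward,
$$R_h+\mathrm{gap}_h(x_h,a_h)=V^\star_h(x_h)-V^\star_{h+1}(x_{h+1})+X_h,$$
where $X_h=R_h-r(x_h,a_h)+V^\star_{h+1}(x_{h+1})-pV^\star_{h+1}$. This is a martingale difference bounded by $2D$, with variance at most $2\sigma_h^2$. By (7), the first claim and (A.2), a clean window has $|G+\Gamma-tg|\lesssim L(\sqrt{Dt}+D)$.

For a whole clean episode, $G+\Gamma-Hg=(V^\star_1(x_1)-V^\star)+\sum_hX_h$ exactly. Summed over the clean episodes assigned to $\ell$, this is a martingale with total variance $O(DTL)$. By (A.2) it is $O(L\sqrt{DT})$. Both parts of (R1) follow for large $c_2$. $\square$

**Sensitivity of model estimates to corruptions.** In the next two lemmas, the learner has had at most $\theta$ corrupted runs and its current run is clean.

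**Lemma 5.2.** *Every available estimate at $z$ satisfies, for all $y$ and $h$,*
$$|\hat p(y)-p(y)|\lesssim\sqrt{p(y)w/S}+w/S,\qquad|\hat r-r+(\hat p-p)V^\star_{h+1}|\lesssim\sigma_h\sqrt u+Dw,\tag{8}$$
*where $p,r,\sigma_h$ are evaluated at $z$.*

*Proof.* At an immature level, $u\ge L/m$ and $w=SL/m$. The estimate uses $m$ clean samples, so (A.2) gives (8).

At a mature level, at least $3j/4$ of the complete batches are clean. By (A.3) and (A.4), every clean batch satisfies
$$|\rho-nr|\le\sqrt{mL},\qquad\big|\sqrt{N(y)}-\sqrt{np(y)}\big|\le\sqrt L.\tag{9}$$
The medians therefore satisfy $|\tilde r-r|\le\sqrt{L/m}$ and $|\sqrt{\tilde p(y)}-\sqrt{p(y)}|\le\sqrt{L/m}$. It follows that every clean batch is kept, and that every kept batch satisfies (9) with the right sides tripled.

For a kept batch, this gives $|N(y)-np(y)|\le6\sqrt{mp(y)L}+9L$. Centering $V^\star_{h+1}$ at $pV^\star_{h+1}$ and applying Cauchy–Schwarz, we get
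$$\Big|\rho-nr+\sum_y(N(y)-np(y))V^\star_{h+1}(y)\Big|\lesssim\sigma_h\sqrt{SmL}+SDL.$$
We use these two bounds for the at most $\theta$ corrupted batches.

Whether a sample belongs to a clean batch at this level is decided before the sample is drawn. So (A.2) applies to the clean batches together, simultaneously for every value of their total size. The number of kept samples is at least $3jm/4$. Dividing by that number, the two left sides of (8) are at most constant multiples of
$$\sqrt{\frac{p(y)L}m}\Big(\frac1{\sqrt j}+\frac\theta j\Big)+\frac{\theta L}{jm}\qquad\text{and}\qquad\sigma_h\sqrt{\frac Lm}\Big(\frac1{\sqrt j}+\frac{\theta\sqrt S}j\Big)+\frac{\theta SDL}{jm}.$$
Since $1/j\le\theta\sqrt S/j\le\omega\le1$, this proves (8). $\square$

We record two consequences of the first bound in (8), valid for every $f$ of span at most $2D$. Cauchy–Schwarz gives
$$|(\hat p-p)f|\lesssim\sqrt{w\,\mathrm{Var}_pf}+Dw.\tag{10}$$
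The AM–GM inequality gives $\hat p(y)\lesssim p(y)+w/S$ and $p(y)\lesssim\hat p(y)+w/S$. Hence
$$\mathrm{Var}_{\hat p}f\lesssim\mathrm{Var}_pf+D^2w,\qquad\mathrm{Var}_pf\lesssim\mathrm{Var}_{\hat p}f+D^2w.\tag{11}$$
By (8), (11) and $u\le2w$, we can choose $c_1\ge1$ so that
$$|\hat r-r+(\hat p-p)V^\star_{h+1}|\le c_1\sqrt{u(1+\mathrm{Var}_{\hat p}V^\star_{h+1})}+c_1Dw.\tag{12}$$

**Valid bonuses and a one-step bound.** For a given plan, put
$$e_h=\min_x\big(\bar V_h(x)-V^\star_h(x)\big),\qquad\phi_h=\bar V_h-V^\star_h-e_h.$$
Truncation ensures $\phi_h\in[0,2D]$, whatever the data. Let $\psi(s)=s+s^2/(4D)$. On $[0,2D]$ it has values in $[0,3D]$ and slope in $[1,2]$.

**Lemma 5.3.** *Let $(u,w)$ belong to an available estimate at the pair $z=(x_h,a_h)$ played at step $h$, or to an immature level $(z,1)$. Then*
$$\mathrm{gap}_h(z)\le p\,\psi(\phi_{h+1})-\psi(\phi_h(x_h))-\frac{\mathrm{Var}_p\phi_{h+1}}{8D}+O\big(\sigma_h\sqrt u+Dw\big).$$

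*Proof.* Write $\phi=\phi_{h+1}$. We first show that $e_h\ge e_{h+1}$. For any available estimate at any pair, the triangle inequality for standard deviations gives
$$\Big|\sqrt{1+\mathrm{Var}_{\hat p}\bar V_{h+1}}-\sqrt{1+\mathrm{Var}_{\hat p}V^\star_{h+1}}\Big|\le\sqrt{\mathrm{Var}_{\hat p}\phi}.\tag{13}$$
Also,
$$c_1\sqrt{u\,\mathrm{Var}_{\hat p}\phi}\le c_1\sqrt{2Du\cdot\hat p\phi}\le\hat p\phi+c_1^2Dw.$$
Together with (12), these show that (2) is at least $Q^\star_h+e_{h+1}$. So is $1+\max_y\bar V_{h+1}(y)$. Hence $U_h\ge V^\star_h+e_{h+1}$. Truncation preserves this inequality because $V_h^\star$ has span at most $D$. Thus $e_h\ge e_{h+1}$.

The action played is greedy, so $\bar V_h(x_h)\le\bar Q_h(z)$. Therefore
$$\mathrm{gap}_h(z)+\phi_h(x_h)\le\bar Q_h(z)-Q_h^\star(z)-e_{h+1}\le p\phi+E,$$
where $0\le E\lesssim\sigma_h\sqrt u+\sqrt{w\,\mathrm{Var}_p\phi}+Dw$. For an available estimate, the last inequality follows by inserting (8), (10), (11) and (13) into (2). For an immature level $(z,1)$, the bound $\bar Q_h\le1+\max_y\bar V_{h+1}(y)$ allows $E=1+D\lesssim Dw$.

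The bounds on the slope of $\psi$ now give $\psi(p\phi)-\psi(\phi_h(x_h))\ge\mathrm{gap}_h(z)-2E$. Moreover, $\psi(p\phi)=p\,\psi(\phi)-\mathrm{Var}_p\phi/(4D)$. By AM–GM, the term $\sqrt{w\,\mathrm{Var}_p\phi}$ in $2E$ contributes at most $\mathrm{Var}_p\phi/(8D)+O(Dw)$. $\square$

**Bounding the confidence sum.**

**Lemma 5.4.** *Conditions (R2) and (R3) hold.*

*Proof.* We sum Lemma 5.3 over the relevant steps. The increments $p\,\psi(\phi_{h+1})-\psi(\phi_{h+1}(x_{h+1}))$, defined by the plan in force at step $h$, are martingale differences. They are bounded by $3D$ and have variance at most $4\,\mathrm{Var}_p\phi_{h+1}$. By (A.1) with $\eta=1/(32D)$, their sum is at most $\sum_h\mathrm{Var}_p\phi_{h+1}/(8D)+2DL$. We apply this once to each clean run, and once to all clean runs of each learner together. The variance terms then cancel.

The remaining $\psi$ terms telescope while the plan is unchanged. Each plan contributes at most $3D$. A plan that is used through step $H$ contributes at most $0$, since $\phi_{H+1}=0$.

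Charge the $n$-th visit of a run to $z$ to the level $(z,m)$ with the largest $m<n$, and charge the first visit to $(z,1)$. Lemma 5.3 applies with this level's parameters. A level is charged at most $2m$ times in a run, and only if the run completes its batch.

For run $k$, take sums over the levels whose batches it completes, and define
$$J_k=\sum\frac1{j+1},\qquad\Omega_k=\sum\omega,\qquad\Omega'_k=\sum\omega^2.$$
Within the run, $\sum_hu\le2L(J_k+\Omega_k')$ and $\sum_hw\le2SL\Omega_k$. The plan changes at most $\Omega_k$ times, because each change completes a batch with $\omega=1$. By Cauchy–Schwarz and Lemma 5.1, the error terms and plan changes in the first $t$ steps of the run contribute
$$O\Big(\sqrt{Dt+D^2L}\,\sqrt{L(J_k+\Omega_k')}+DSL\,\Omega_k\Big).\tag{14}$$

There are at most $SAL$ levels, so $J_k,\Omega_k,\Omega_k'\le SAL$. Adding $2DL+3D$ to (14) gives $\Gamma\lesssim L^2(\sqrt{DSAt}+DS^2A)$. This is (R2).

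For (R3), each completed batch increases its level's counter $j$. Harmonic sums then give
$$\sum_kJ_k\lesssim SAL^2,\qquad\sum_k\Omega_k\lesssim SAL^2\Theta.$$
Every clean run reaches step $H$, so its last plan contributes nothing. We sum (14) using $D\le H$, $\sqrt{\Omega'_k}\le\Omega_k$ and $\sum_k\sqrt{J_k}\lesssim L\sqrt{SAK}$. This yields
$$\Gamma\lesssim L^2\sqrt{DSAT}+L^3SA\,\Theta\,\big(\sqrt{DH}+SD\big).$$
Since $\Theta=4\theta\sqrt S$, this is at most $W(\sqrt K+\lambda\theta)$ for large $c_2$. $\square$

*Proof of Theorem 2.1.* The execution is regular with probability at least $1-T^{-2}$, and then Theorem 4.2 applies. Every gap is at most $D+1$, so the complementary event adds at most $2$ to $\mathbb E[\Gamma_{\rm all}]=\mathbb E[\mathrm{Coll}]$. Substituting $W$ and $\lambda$ gives the theorem. $\square$

## 6 Lower bounds

The first two bounds use one attack. It presents only time-homogeneous MDPs and does not look at the learner.

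**Lemma 6.1.** *Let $\mathcal M_+,\mathcal M_-$ be two MDPs. Suppose every policy available to the learner has one-episode regret at least $\Delta$ on average over the two. Then, for each $C\le K$, one of them admits an attack on at most $C$ episodes with $\mathbb E[\mathrm{Coll}]\ge C\Delta/2$.*

*Proof.* Draw independent uniform signs $s,s_1,\dots,s_C$. Let $\mathcal M_s$ be nominal, and present $\mathcal M_{s_k}$ in episode $k\le C$. This is a corruption exactly when $s_k\ne s$. The history before episode $k$ is independent of $(s,s_k)$. Given this history, the episode is clean with probability $1/2$, and in that case its sign is uniform. It therefore contributes at least $\Delta/2$ in expectation. Some value of $s$ attains the average. $\square$

*Proof of Theorem 2.2.* The states are $0$ and $1$, the initial state is $0$, and the reward equals the current state. The actions are $+$ and $-$. At each step the state is kept with probability $1-1/D$ and is otherwise redrawn. In $\mathcal M_s$, a redrawn state equals $1$ with probability $\frac12+\varepsilon$ if the action was $s$, and with probability $\frac12-\varepsilon$ otherwise.

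With $t$ steps remaining, the optimal values of the two states differ by $\delta_t$, where $\delta_0=0$ and $\delta_t=1+(1-1/D)\delta_{t-1}$. Thus $\delta_t=D(1-(1-1/D)^t)\le D$. The wrong action at step $h$ has gap $2\varepsilon\delta_{H-h}/D$. For $h\le H/2$ this is at least $2\varepsilon(1-e^{-1/2})\ge\varepsilon/2$.

Fix $n\in\{H,T\}$ and $\varepsilon=\frac18\sqrt{D/n}$. By convexity, each step adds at most $\mathrm{kl}(\frac12+\varepsilon,\frac12-\varepsilon)/D\le32\varepsilon^2/D$ to the KL divergence between the two laws of the observations. Over $n$ steps the divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

Each of the first $n$ actions is therefore wrong with probability at least $1/4$ on average over $s$. Since $\lfloor H/2\rfloor\ge H/3$, each episode within these $n$ steps has average regret at least $H\varepsilon/24$.

Taking $n=T$ without corruption gives $\sqrt{DT}/192$. Taking $n=H$ and applying Lemma 6.1 gives $C\sqrt{DH}/384$. The larger of these proves the theorem. $\square$

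*Proof of Theorem 2.3.* There is one state. In $\mathcal M_s$, action $s$ pays $1$ and the other action pays $0$. A mixture of Markovian policies has the same distribution of actions in both MDPs, so its two values sum to $H$. Apply Lemma 6.1 with $\Delta=H/2$. $\square$

*Proof of Theorem 2.4.* We adapt the change-point argument of [GM11], a version of which also appears in [LSSS21]. Action 1 pays $1/2$ in both MDPs. Action 2 pays $0$ in the first and $1$ in the second.

In the first MDP, the learner plays action 2 at most $2\beta$ times in expectation. Split the episodes into $\lceil4\beta\rceil$ consecutive blocks, each of length at least $K/(10\beta)$. In some block, action 2 goes unplayed with probability at least $1/2$.

Now make the second MDP nominal, and present the first in all episodes before this block. The observations are unchanged until the learner plays action 2 in the block. So with probability at least $1/2$, it loses $H/2$ in every episode of the block. This gives $\mathbb E[\mathrm{Coll}]\ge T/(40\beta)$. $\square$

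## 7 Conclusions

For fixed $S$ and $A$, a corrupted episode costs the clean episodes about $\sqrt{DH}$, which is the cost of learning one episode from scratch. When $D\ll H$, reaching this price requires adapting within episodes and giving up logarithmic regret in the uncorrupted case.

Several questions remain. We have not determined how the price depends on $S$ and $A$, and our algorithm needs a span bound as input. Also, Section 4 uses the base learners only through Definition 4.1. A learner for linear MDPs with analogous guarantees would be the main step towards extending the result to that setting.

## Appendix A: Standard concentration inequalities

We use the following form of Freedman's inequality; see [BLL+11].

**Lemma A.1.** *Let $X_1,X_2,\dots$ be martingale differences with $|X_i|\le b$, and let $\Sigma_n$ be the sum of their first $n$ conditional variances. Fix $\eta\in(0,1/b]$. With probability at least $1-2e^{-L/16}$, for all $n$,*
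$$\Big|\sum_{i\le n}X_i\Big|\le\eta\,\Sigma_n+\frac L{16\eta}.\tag{A.1}$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm\eta\sum_{i\le n}X_i-\eta^2\Sigma_n)$ are nonnegative supermartingales. Apply Ville's inequality. $\square$

For fixed $v$, the choice $\eta=\min\{1/b,\sqrt{L/(16v)}\}$ gives
$$\Big|\sum_{i\le n}X_i\Big|\le\tfrac12\sqrt{vL}+\tfrac1{16}bL\qquad\text{whenever }\Sigma_n\le v.\tag{A.2}$$

Let $N$ be a sum of $n$ adapted variables in $[0,1]$, and let $M$ be the sum of their conditional means. Then
$$M/2-L\le N\le2M+L,\qquad|N-M|\le\sqrt{nL}.\tag{A.3}$$
The first claim follows from (A.1) with $\eta=1/2$. The second is trivial for $n\le L$ and follows from (A.2) otherwise.

If all the conditional means equal $p$, then (A.2) with $v=np$ gives
$$\big|\sqrt N-\sqrt{np}\big|\le\sqrt L.\tag{A.4}$$
Indeed, $N\le(\sqrt{np}+\sqrt L/4)^2$. The other direction is trivial if $np\le L$. Otherwise it follows from $|\sqrt{np}-\sqrt N|\le|np-N|/\sqrt{np}$.

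We use these bounds with a union bound over $n\le T$. They apply equally to any subsequence whose membership is decided before each term is drawn.
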